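# Self-tuning control in the presence of scale-free noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** When neither the plant nor the noise is known, a feedback loop must be tuned from its own record. For minimum-phase rational systems, doing so for $T$ steps costs an excess output energy proportional to $\ln T$. Distributed plants and scale-free noises have infinitely many parameters and no longest time scale. We determine the cost for them, including its constant. We consider linear minimum-phase systems with $d$ inputs and $d$ outputs, started from rest and driven by Gaussian noise with a white floor. Their transfer functions are analytic in a sector of half-angle $\theta$ about the frequency axis, and their noise-whitened response changes by a bounded factor per octave. If $T$, $\theta$ and these bounds are known, the minimax excess energy is asymptotic to $d\,\mathrm{tr}\Sigma\,\ln^3T/(12\pi\theta)$, where $\Sigma$ is the innovation covariance. Least-squares regulators with $O(\ln^2T)$ weights come arbitrarily close to this constant. It does not depend on the scaling exponents, and exact knowledge of the plant does not reduce it.

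**Introduction.** The self-tuning regulator of Åström and Wittenmark [1] fits a predictor to the record of a feedback loop and applies the input that makes the predicted output vanish. For minimum-phase systems of finite order, versions of it obey a logarithm law: the output energy exceeds that of the ideal controller by a multiple of $\ln T$, set by the number of unknown coefficients [2–4].

Many systems have no finite order. Heat conduction, creep and dielectric relaxation respond as fractional powers of frequency, and the noise to be suppressed often has a $1/\omega^\alpha$ spectrum. Kryhin, Mouzykantskii and Sudhir [5] showed how to compute the causal Wiener filter for such noise from given spectra. They also simulated a filter learned in real time, and proposed an application to the control of distributed systems, but gave no statistical or closed-loop guarantee. The closest guarantees known to us concern open-loop prediction. Spectral filtering [6] and related methods give polylogarithmic regret for systems with real poles near the unit circle [7,8]. A known long-memory predictor can be realized to error $\epsilon$ with order $\ln^2(1/\epsilon)$ states [9]. In a closed loop, each estimation error is also fed back through an unknown plant whose memory does not decay exponentially.

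We show that the logarithm law becomes a cubic one, with a constant independent of the exponents. A symmetry of the control law reduces the plant to $O(\ln T)$ weights. An eigenvalue estimate then fixes the cost of learning the noise, and a coding argument shows that no controller pays less. Finally, we give a regulator that attains this cost up to an arbitrarily small fraction. It needs no stability margin at zero frequency, and the plant may be unstable.

**Formulation of the regulation problem.** Let $z$ be the unit delay, so that $F=\sum_kF_kz^k$ acts on signals by $(Fv)_t=\sum_kF_kv_{t-k}$. Filters have real coefficients, signals vanish for $t\le0$, and $\|v\|_t^2=\sum_{s\le t}|v_s|^2$. The output $y_t\in\mathbb R^d$ and input $u_t\in\mathbb R^d$ obey
$$Ay=Bu+\varepsilon,\qquad A(0)=I,\tag{1}$$
where the $\varepsilon_t$ are independent $N(0,\Sigma)$. Equivalently $y=Pu+n$, with plant $P=A^{-1}B$ and noise $n=A^{-1}\varepsilon$.

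A controller chooses $u_t$ from $y_1,\dots,y_{t-1}$, possibly at random. The signal
$$e:=y-\varepsilon=(I-A)y+Bu\tag{2}$$
is therefore *predictable*: $e_t$ is fixed before $\varepsilon_t$ is drawn. A controller that knows $(A,B)$ can hold $e=0$. The regret is $R_T=\|e\|_T^2$, and $\mathbb ER_T=\mathbb E\|y\|_T^2-T\,\mathrm{tr}\Sigma$. Forecasting is the case $P=-I$, in which $u_t$ is the forecast of $n_t$.

For $0<\theta\le\pi/2$ and $\rho>1$, put
$$U=U(\theta,\rho)=\{z\ne1:\ |z|<\rho,\ |\arg(1-z)|<\pi/2+\theta\}.$$
Near zero frequency, $U$ extends beyond the unit circle by the angle $\theta$. This angle limits how narrow a spectral feature can be relative to its frequency. Given $M>1$ and an integer $\mu\ge0$, let $\mathcal C$ be the class of systems $(A,B,\Sigma)$ such that:

- $A$ and $B$ are analytic in $U$, where $\|A\|\le M$ and $B$ is invertible;
- $\|B(0)^{\pm1}\|\le M$ and $\|\Sigma^{\pm1}\|\le M$;
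- for all $z,\zeta\in U$,
$$\|B(z)B(\zeta)^{-1}\|\le M\max\left(\left|\frac{1-z}{1-\zeta}\right|,\left|\frac{1-\zeta}{1-z}\right|\right)^{\mu}.\tag{3}$$

The bound on $A$ gives the noise a white floor, and invertibility of $B$ is the minimum-phase condition. Condition (3) permits power laws with arbitrarily many crossovers, and different exponents in different channels.

**Theorem 1.** *Fix $d,\theta,\rho,M,\mu$, and let controllers depend on these and on $T$. As $T\to\infty$,*
$$\inf_{\text{controllers}}\ \sup_{(A,B,\Sigma)\in\mathcal C}\ \frac{\mathbb ER_T}{d\,\mathrm{tr}\Sigma}=(1+o(1))\frac{\ln^3T}{12\pi\theta}.\tag{4}$$

This follows from Theorems 4 and 5 below. We write $L=\ln T$ and $m=\mu+3$. We fix $0<\vartheta<\theta$ and let $\Gamma$ be the boundary of $U'=U(\vartheta,(1+\rho)/2)$. Unless stated otherwise, positive constants $c,C$ depend only on $\vartheta$ and the parameters of $\mathcal C$. Throughout, $T$ is large, and $o(\cdot)$ is uniform over $\mathcal C$ with all other parameters fixed.

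**Transformation of the plant.** The control law $e=0$ is unchanged when both filters in (2) are multiplied by a common causally invertible factor $I+\Delta$. This is a closed-loop counterpart of the rescaling symmetry in [5]. The transformed filters predict $y$ with residual
$$y-(I+\Delta)(I-A)y-(I+\Delta)Bu=\varepsilon-\Delta e.\tag{5}$$
The model error $\Delta$ acts only on $e$, whose energy is the regret. A small fixed relative error in $B$ is therefore harmless over any horizon. Tolerance of this kind is classical for finite-order self-tuners [1,10]. Here it lets us describe the plant by a fixed number of weights per octave.

Let $J=\lceil2\log_2T\rceil$ and
$$\mathcal Q=\mathrm{span}\{z^l,\ (1+2^j(1-z))^{-l}:\ 0\le l\le q,\ 0\le j\le J\}.\tag{6}$$
This space contains a sampled version of the first $q$ eigenfunctions of [5] at every octave.

**Theorem 2.** *For every $\gamma\in(0,1)$ there is a $q$, independent of $T$, with the following property. For each system in $\mathcal C$ there is a filter $\Delta$, analytic on $\overline{U'}\setminus\{1\}$, such that $(I+\Delta)B$ has entries in $\mathcal Q$ and, for large $T$,*
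$$\|\Delta(z)\|\le\gamma+C\min\left(1,\frac{T^{-2}}{|1-z|}\right)\ \text{ on }U',\qquad \|\Delta v\|_t\le2\gamma\|v\|_t\ \text{ for }t\le T.\tag{7}$$

The proof, in Appendix B, joins approximations at different octaves by a rational partition of unity.

**Eigenvalues of the noise kernel.** The filter acting on $y$ has to be learned precisely. We measure its complexity with the real positive definite matrix
$$K_{kl}=\int_\Gamma\zeta^{-k}\,\bar\zeta^{-l}\,(|1-\zeta|+T^{-5})\,|d\zeta|,\qquad1\le k,l\le T.\tag{8}$$
It is a sector analogue of the Hankel matrix in [6]. Write $\lambda_1\ge\lambda_2\ge\cdots$ for its eigenvalues, and $\|f\|_K^2=\sum_{k,l}f_k(K^{-1})_{kl}f_l$. Let $\mathcal A$ be the space of filters $\sum_{k=1}^Tf_kz^k$ spanned by the eigenvectors with $\lambda_n\ge T^{-3}$.

**Theorem 3.** *If $f$ is analytic on $\overline{U'}\setminus\{1\}$ and $|f|\le1$ there, then $\|f\|_K^2\le CL$. Moreover,*
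$$\lambda_n\le Cn\,e^{-\sqrt{4\pi\vartheta n}}+CT^{-4}.\tag{9}$$
*Consequently $\dim\mathcal A\le CL^2$, and*
$$\sum_{n\le\dim\mathcal A}\ln(1+TL^4\lambda_n)\le\frac{L^3}{12\pi\vartheta}+CL^2\ln L.\tag{10}$$

Appendix C proves this with exponentially clustered poles, an idea due to Newman [11], in the tapered arrangement analysed in [12].

**Limit imposed by finite data.** The cost in (10) cannot be avoided, even locally.

**Theorem 4.** *Let $(A^\circ,B^\circ,\Sigma)$ satisfy the conditions of $\mathcal C$ with a constant smaller than $M$, and let $\eta>0$. There are finite sets $\mathcal H_T$ of matrix filters, analytic in $U$, with $h(0)=0$ and $\sup_U\|h\|=o(1)$, for which the following holds. If $h$ is uniform on $\mathcal H_T$ and the system is $((I+h)A^\circ,(I+h)B^\circ,\Sigma)$, then every controller has*
$$R_T\ge(1-\eta)\frac{d\,\mathrm{tr}\Sigma}{12\pi\theta}L^3$$
*with probability $1-o(1)$, uniformly over controllers.*

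These systems lie in $\mathcal C$ for large $T$. They share one plant, and their noise spectra agree within a factor $1+o(1)$ at every frequency. The proof, in Appendix D, counts distinguishable spectra and applies the converse argument of universal coding [13,14].

**The regulator and its performance.** Fix a small $\delta>0$ and set
$$\gamma=\delta^{2m+1},\qquad\Lambda=\delta^{-4m-1}L^3,\qquad T_0=\lceil L^2\rceil.$$
Take $q$ from Theorem 2. The integers $k\ge k'$ below are fixed in Appendix E and do not depend on $T$. We use the norm
$$\|F\|_*^2=\sum_{l=0}^T(1+l)^2\,\big|[(1-z)^mF]_l\big|^2,\tag{11}$$
which gives little weight to low frequencies. For matrices and pairs, $\|\cdot\|_*^2$ and $\|\cdot\|_K^2$ are summed over entries. A "best fit" minimizes the largest discrepancy over a sufficiently fine finite subset of $\mathcal C$, chosen independently of $T$.

1. *Pulse.* For $i=1,\dots,d$, apply a pulse of height $L^{2/3+i/(4d)}$ to input $i$ at time $(i-1)k+1$. Divide the $k$ outputs starting at that time by the height. This estimates $P_0,\dots,P_{k-1}$. Let $(\tilde A,\tilde B)$ be the best fit.

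2. *Hold.* Until time $T_0$, choose $u_t$ from the equation $y_t=[(1-z)^{2m}(\tilde Ay-\tilde Bu)]_t$, in which $y_t$ cancels. Let $(\hat A,\hat B,\hat\Sigma)$ be the best fit, at lags below $k'$, to both the pulse response and the sample autocovariances of $y$. The autocovariances assigned to a candidate $(A,B,\Sigma)$ are the stationary ones of $(1-z)^{2m}\tilde BB^{-1}\varepsilon$.

3. *Tune.* For $t>T_0$, minimize
$$\mathcal L_t(a,b)=\|y-ay-bu\|_{t-1}^2+\|a\|_K^2+\Lambda\|(a,b)-(I-\hat A,\hat B)\|_*^2\tag{12}$$
over $a\in\mathcal A^{d\times d}$ and $b\in\mathcal Q^{d\times d}$. Choose $u_t$ so that the minimizer satisfies $(ay+bu)_t=0$.

4. *Safeguard.* Stop at the first time that $|y_{t-1}|>T$, or that the equation for $u_t$ is singular or gives $|u_t|>T^{m+1}$. Repeat step 1 with heights $T^{p+i}$, for a large constant $p$. Then keep the feedback law of step 2 until time $T$.

Pulses of growing height are also used in [15]. Step 3 is a ridge regression with $O(L^2)$ weights.

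**Theorem 5.** *For all sufficiently small $\delta$, all large $T$, and every system in $\mathcal C$, this regulator satisfies*
$$R_T\le\left(\frac{d\,\mathrm{tr}\Sigma}{12\pi\vartheta}+C\delta\right)L^3\tag{13}$$
*with probability at least $1-\exp(-L^{5/4})$. The same bound holds for $\mathbb ER_T$.*

Appendix E uses the least-squares energy balance of Lai and Wei [16]. The main difficulty is that this balance discounts any step whose regressor is poorly represented in the earlier data, so it does not by itself exclude bursts. We show that no such step occurs. The fast part of the model has been calibrated in steps 1 and 2, and the slow part of any prediction can be extrapolated from its own past.

Letting $\delta\to0$ and then $\vartheta\to\theta$ gives the upper bound in Theorem 1. Theorem 4 with $A^\circ=B^\circ=\Sigma=I$ gives the lower bound.

**Regulating noise of $1/\omega^\alpha$ form.** Take $d=1$ and the noise spectrum
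$$S=c_0+\sum_{i=1}^rc_i\,|2\sin(\omega/2)|^{-\alpha_i},\qquad c_i>0,\quad0<\alpha_i\le\alpha.\tag{14}$$
This includes a sampled form of the noise simulated in [5]. Let the plant be a fractional integrator $(1-z)^{-\nu}$ of any real order, or a Cole–Cole response $(1+\tau(1-z)^\nu)^{-1}$ with $\tau>0$ and $0<\nu<1$. Appendix F shows that such a system lies in $\mathcal C$, with suitable $\rho,M,\mu$, for every $\theta<\min(\pi/2,\pi/\alpha)$. For $\alpha\le2$, Theorem 5 thus gives a regret bound arbitrarily close to $\sigma^2\ln^3T/(6\pi^2)$, where $\sigma^2$ is the innovation variance. The regulator is told neither functional form.

**Conclusion.** For the class $\mathcal C$, the leading cost of self-tuning depends only on the number of channels, the innovation power and the sector angle. It is already incurred in learning the noise, and an unknown distributed plant adds nothing at this order. The result is asymptotic, and our compactness arguments do not say how large $T$ must be. Input penalties, non-minimum-phase plants, and adaptation to unknown $\theta$ or $T$ are not covered.

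## Appendix A: Preliminary estimates

On $\Gamma$ we have $\ln|\zeta|\ge c|1-\zeta|$. For $F$ analytic on $\overline{U'}\setminus\{1\}$ and $p\in\{0,2\}$, Cauchy's formula on $\Gamma$ therefore gives the transfer estimate of [17]:
$$\|F(z)\|\le|1-z|^p\ \text{ on }U'\quad\Longrightarrow\quad\|F_l\|\le C(1+l)^{-p-1}.\tag{A1}$$

Setting $z=0$ or $\zeta=0$ in (3) gives $\|B(z)^{\pm1}\|\le C|1-z|^{-\mu}$. By Montel's theorem, $\mathcal C$ is compact under locally uniform convergence. If $X$ is one of $A$, $B$, $B^{-1}$, $B^{-1}A$, the coefficients of $(1-z)^mX$ are at most $C(1+l)^{-3}$. By dominated convergence, these filters depend continuously on the system in the norm $(\sum_l(1+l)^2|F_l|^2)^{1/2}$, and hence in $\ell^1$.

Let $v_t\in\mathbb R^d$ and $\kappa_t\in[0,1]$ be predictable. With probability at least $1-3e^{-L^2}$, for all $t$,
$$\Big|\sum_{s\le t}v_s\cdot\varepsilon_s\Big|\le ML^{-1/2}\|v\|_t^2+L^{5/2},\tag{A2}$$
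$$\sum_{s\le t}\kappa_s|\varepsilon_s|^2\le(\mathrm{tr}\Sigma+CL^{-1/2})\sum_{s\le t}\kappa_s+L^{5/2}.\tag{A3}$$
Both follow from the maximal inequality for the corresponding exponential supermartingales, with parameter $L^{-1/2}$.

## Appendix B: Proof of Theorem 2

Let $\nu(\xi)=\xi/(1+\xi)^2$. On the sector $X_\infty=\{|\arg\xi|\le\pi/2+\vartheta\}\cup\{0,\infty\}$, its modulus is comparable to $\min(|\xi|,1/|\xi|)$. Define
$$G_j(\xi)=\nu(\xi)^{\mu+1}B(1-2^{-j}\xi)B(1-2^{-j})^{-1},\qquad\xi\in X_j:=2^j(1-\overline{U'}).$$
By (3), $\|G_j\|\le C|\nu|$.

**Lemma B.1.** *For each $\gamma_0>0$ there is a $q_0$ such that, for every system and every $j\ge0$, some polynomial $\Pi_j$ of degree at most $q_0$ in $1/(1+\xi)$ satisfies $\|G_j-\Pi_j\|\le\gamma_0$ on $X_j$.*

*Proof.* Otherwise, take a sequence of systems and indices along which the least admissible degree tends to infinity. Passing to a subsequence, $j$ is constant or tends to infinity, and $G_j$ converges locally uniformly by Montel's theorem. The bound $C|\nu|$ controls neighbourhoods of $0$ and $\infty$. Hence the distance from $G_j$ to the limit tends to zero uniformly on $X_j$.

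The limit is continuous on $X_j$, respectively $X_\infty$, and analytic inside. The image of this set under $\xi\mapsto1/(1+\xi)$ is compact with connected complement. By Mergelyan's theorem, one polynomial approximates the limit within $\gamma_0/2$. This is a contradiction. ∎

By conjugation symmetry we may take $\Pi_j$ real. Put $p=2\mu+2$, $\xi_j=2^j(1-z)$, and
$$\varphi_0=1,\qquad\varphi_j=\Big(1-\Big(\frac{\xi_j}{1+\xi_j}\Big)^p\Big)^p\ \ (j\ge1),\qquad\psi_j=\varphi_j-\varphi_{j+1}.$$
Then $|\psi_j|\le C|\nu(\xi_j)|^p$ on $U'$, and $\sum_{j<J}\psi_j=1-\varphi_J$. Define
$$b=\sum_{j<J}\psi_j\,\nu(\xi_j)^{-\mu-1}\,\Pi_j\,B(1-2^{-j}),$$
with $\Pi_j$ evaluated at $\xi_j$. This function is rational. Its poles lie at $\infty$ and at the points $1+2^{-j}$ with $j\le J$, and have order at most $q=q_0+p^2$. So its entries lie in $\mathcal Q$. By (3),
$$\|bB^{-1}-(1-\varphi_J)I\|\le C\gamma_0\sum_j|\nu(\xi_j)|\le C\gamma_0\quad\text{on }U'.$$

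Choose $C\gamma_0\le\gamma$ and set $\Delta=bB^{-1}-I$. Since $|\varphi_J|\le C\min(1,|\xi_J|^{-2})$, the first bound in (7) follows. Integrating this estimate over the unit circle shows that the coefficients of $\varphi_J$ are at most $C2^{-J}$. So $\varphi_J$ has norm at most $C/T$ on signals of length $T$. The remaining part of $\Delta$ is bounded by $\gamma$ in the unit disc, which gives the second bound. ∎

## Appendix C: Proof of Theorem 3

For $v\in\mathbb R^T$, Cauchy's formula and the Cauchy–Schwarz inequality give
$$\Big|\sum_kv_kf_k\Big|^2\le C\,(v^\top Kv)\int_\Gamma\frac{|d\zeta|}{|1-\zeta|+T^{-5}}\le CL\,v^\top Kv.$$
Hence $\|f\|_K^2\le CL$.

Let $\mathcal B$ be a Blaschke product of degree $n$. For $|\zeta|>1$, the sequence $(\zeta^{-k})_{k\ge0}$ is the reproducing kernel of the Hardy space $H^2$ at $1/\bar\zeta$. Its squared distance from the $n$-dimensional space $H^2\ominus\mathcal BH^2$ is $|\mathcal B(\zeta)|^{-2}/(1-|\zeta|^{-2})$. Restricting to the coordinates $1,\dots,T$ does not increase this distance. Taking the trace of $K$ on the orthogonal complement of the restricted space yields
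$$\lambda_{n+1}\le C\int_\Gamma|\mathcal B(\zeta)|^{-2}|d\zeta|+CT^{-4}.\tag{C1}$$

For $\tau\ge1$, write $w=(1-z)/(1+z)$ and choose
$$\mathcal B=z^{\lceil C_1\tau\rceil}\prod_{1\le j\le\tau^2/(4\pi\vartheta)}\frac{w-r_j}{w+r_j},\qquad r_j=e^{-\tau+\sqrt{4\pi\vartheta j}}.$$
On the straight edges of $\Gamma$, we have $|\arg w|\ge\pi/2+\vartheta$ and $|w|\le1$, and $|w|$ is comparable to $|1-z|$. There,
$$\ln\Big|\frac{w-r}{w+r}\Big|^2\ge g\Big(\ln\frac{|w|}r\Big),\qquad g(x)=\ln\frac{\cosh x+\sin\vartheta}{\cosh x-\sin\vartheta}.$$
The function $g$ is even, positive, unimodal and at most $Ce^{-|x|}$. Its integral is $2\pi\vartheta$. Indeed, the integral vanishes at $\vartheta=0$, and its derivative in $\vartheta$ is $\int2\cos\vartheta\,(s^2+\cos^2\vartheta)^{-1}ds=2\pi$, where $s=\sinh x$.

Write $|w|=e^{x-\tau}$. Replacing the sum over $j$ by an integral costs at most $3g(0)$, so
$$\sum_jg\big(x-\sqrt{4\pi\vartheta j}\big)\ge\frac1{2\pi\vartheta}\int_0^\tau v\,g(x-v)\,dv-C\ge x-C-C\tau|w|.$$
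For the last step, the integral over $\mathbb R$ equals $2\pi\vartheta x$. Its part over $v<0$ is negative, and its part over $v>\tau$ is at most $C\tau e^{x-\tau}$.

For large $C_1$, the factor $z^{\lceil C_1\tau\rceil}$ absorbs the term $C\tau|w|$ on the edges and exceeds $e^\tau$ in modulus on the circular arc. Every factor has modulus at least one on $\Gamma$. Thus
$$|\mathcal B(\zeta)|^{-2}\le C\min\big(1,e^{-\tau}/|1-\zeta|\big)\quad\text{on }\Gamma.$$
By (C1), $\lambda_{n+1}\le C\tau e^{-\tau}+CT^{-4}$ whenever $n\ge\tau^2/(4\pi\vartheta)+C\tau$. Taking $\tau=\sqrt{4\pi\vartheta n}-C'$ proves (9). Bounded $n$ are covered by $\mathrm{tr}K\le C$.

It follows that $\dim\mathcal A\le CL^2$. The $n$th term of (10) is at most $(L-\sqrt{4\pi\vartheta n})_++C\ln L$, and
$$\int_0^\infty\big(L-\sqrt{4\pi\vartheta n}\big)_+\,dn=\frac{L^3}{12\pi\vartheta}.\qquad∎$$

## Appendix D: Proof of Theorem 4

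Fix a small $\beta>0$. Constants in this appendix may depend on it.

**Lemma D.1.** *There is a finite set $\mathcal G$ of scalar filters, analytic in $U$, with $h(0)=0$ and $\sup_U|h|\le C/L$. Its elements are $T^{-1/2+\beta}$-separated in $H^2$, and*
$$\ln|\mathcal G|=\frac{(1-2\beta)^3+o(1)}{12(2\pi+\beta)(\theta+\beta)}L^3.\tag{D1}$$

*Proof.* We use the following theorem [18]. For $b>2\pi$, the functions $e^{ilx}e^{-(x+bj)^2/2}$, with $j,l\in\mathbb Z$, form a Riesz sequence in $L^2(\mathbb R)$. That is, the norm of a linear combination is comparable to the $\ell^2$ norm of its coefficients.

Take $b=2\pi+\beta$ and $\xi=\ln(1-z)$, and consider
$$h=z\sum_{\sqrt L\le j\le L}\ \sum_{1\le l\le L/\theta}e^{-(\xi+bj)^2/2}\big(\alpha_{jl}e^{-il\xi}+\bar\alpha_{jl}e^{il\xi}\big).$$
If $|\alpha_{jl}|\le L^{-3}e^{-l(\pi/2+\theta)}$, then $\sup_U|h|\le C/L$.

Put $\phi=\pi/2-\beta$. The points $\xi=x+i\phi$ with $e^x\le\frac12\sin\beta$ form a segment in the unit disc, on which $|z|\ge1/2$. Arc length on a segment is a Carleson measure, so $\int|h|^2e^x\,dx\le C\|h\|_{H^2}^2$ along it.

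On the full line $\xi=x+i\phi$, the function $e^{x/2}e^{-(\xi+bj)^2/2}e^{\mp il\xi}$ equals
$$e^{-bj/2\pm l\phi}\cdot e^{-i\phi x}\cdot e^{\mp ilx}e^{-(x-1/2+bj)^2/2},$$
up to a constant whose modulus is independent of $j$ and $l$. There are $O(L^2)$ of these Gaussians. Since $j\ge\sqrt L$, each has norm at most $e^{-cL}$ outside the segment. The Riesz property therefore gives, for arbitrary coefficients,
$$\|h\|_{H^2}^2\ge c\sum_{j,l}\big|\alpha_{jl}e^{-bj/2+l\phi}\big|^2.$$

Let each $\alpha_{jl}e^{-bj/2+l\phi}$ range over the square lattice of spacing $c^{-1/2}T^{-1/2+\beta}$, inside the disc of radius $L^{-3}e^{-bj/2-l(\theta+\beta)}$. The resulting set is separated as required, and
$$\ln|\mathcal G|=\sum_{j,l}\big((1-2\beta)L-bj-2(\theta+\beta)l\big)_++O(L^2\ln L).$$
Comparing the sum with an integral gives (D1). ∎

Choose orthonormal output coordinates in which $\Sigma=\mathrm{diag}(\sigma_i^2)$, and let $\mathcal H_T=\mathcal G^{d\times d}$. Conditioning on any internal randomness, we may take the controller to be deterministic. The signal
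$$w=A^\circ y-B^\circ u=(I+h)^{-1}\varepsilon$$
is then a function of the record. We write $h^i$ for row $i$ of $h$, and $w^i,e^i,\varepsilon^i$ for the $i$th components of signals.

*The record determines $h^i$.* Let $\hat h^i$ minimize $\|w^i+h'w\|_T^2$ over $h'\in\mathcal G^d$. For $h'\ne h^i$, put $f=(h'-h^i)(I+h)^{-1}$ and $g=f\varepsilon$. The signal $g$ is predictable. The candidate $h'$ can be selected only if
$$\|g\|_T^2+2\sum_tg_t\varepsilon_t^i\le0.\tag{D2}$$
We have $\|f\|_{H^2}\ge\frac12T^{-1/2+\beta}$, and $|f_l|\le C/l$ by (A1). Hence
$$\mathbb E\|g\|_T^2\ge cT\sum_{l\le T/2}|f_l|^2\ge cT^{2\beta}.$$
Since $f$ is bounded, $\|g\|_T$ is a $C$-Lipschitz function of standard Gaussian variables. So $\|g\|_T^2\ge cT^{2\beta}$ except with probability $e^{-cT^{2\beta}}$.

The variable $\exp\big(-\sum_tg_t\varepsilon^i_t/(2\sigma_i^2)-\|g\|_T^2/(8\sigma_i^2)\big)$ has mean one. On (D2) it is at least $\exp(\|g\|_T^2/(8\sigma_i^2))$. Thus (D2) has probability at most $2e^{-cT^{2\beta}}$. There are $N=|\mathcal G|^d\le e^{CL^3}$ candidates, so $\hat h^i=h^i$ with probability $1-o(1)$.

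*Determining $h^i$ costs regret.* Fix the other rows. Let $\mathbb Q$ be the law of the record when $y_t^i$ is drawn independently from $N(0,\sigma_i^2)$ and the other components follow (1). This law does not depend on $h^i$, and
$$Z_{h^i}:=\frac{d\mathbb P_{h^i}}{d\mathbb Q}=\exp\frac{\|e^i\|_T^2+2\sum_te_t^i\varepsilon_t^i}{2\sigma_i^2}.$$
The events $\{\hat h^i=h^i\}$ are disjoint for different $h^i$. Therefore
$$\frac1N\sum_{h^i}\mathbb P_{h^i}\big(\hat h^i=h^i,\ Z_{h^i}\le N/T\big)\le\frac1T\sum_{h^i}\mathbb Q(\hat h^i=h^i)=\frac1T.$$
So $Z_{h^i}>N/T$ with probability $1-o(1)$. Together with (A2), this gives
$$\|e^i\|_T^2\ge(2-o(1))\,\sigma_i^2\,d\ln|\mathcal G|.$$
Sum over $i$, insert (D1), and take $\beta$ small in terms of $\eta$. ∎

## Appendix E: Proof of Theorem 5

In subsections 1–4 we work on the event that
$$\max_{t\le T}|\varepsilon_t|\le L^{2/3},\qquad\sup_{|z|=1}\Big|\sum_{t\le T}\varepsilon_tz^t\Big|\le L\sqrt T,\qquad\max_{0\le i,j\le L}\Big\|\frac1{T_0}\sum_{t\le T_0}\varepsilon_{t-i}\varepsilon_{t-j}^\top-\mathbf 1_{i=j}\Sigma\Big\|\le L^{-1/4},\tag{E1}$$
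and that (A2) and (A3) hold for the sequences in (E5) below. Gaussian and chi-square tail bounds, with a grid of polynomial size for the supremum, show that this event fails with probability at most $\exp(-L^{5/4})$.

Put $Y_t=\max_{s\le t}(|e_s|+|\varepsilon_s|)$. Since $u=B^{-1}(Ay-\varepsilon)$, Appendix A gives
$$|[(1-z)^mu]_s|\le CY_t,\qquad|u_s|\le CT^mY_t\qquad(s\le t).\tag{E2}$$
In particular, the size tests in the safeguard are passed as long as $Y_t\le L^2$.

### 1. Calibration

**Lemma E.1.** *The integers $k,k'$ can be chosen so that $\|y\|_{T_0}\le CL$ and $\|(\hat A,\hat B)-(A,B)\|_*\le\gamma$.*

*Proof.* Define
$$F=(1-z)^{2m}\tilde BB^{-1},\qquad G=(1-z)^{2m}(\tilde A-\tilde BB^{-1}A).$$
By Appendix A, both are bounded in $\ell^1$ and depend continuously on the two systems.

We first show that $P$ and the autocovariances of $F\varepsilon$ determine $(A,B)$. Suppose $(A',B',\Sigma')$ gives the same values, with the same $\tilde B$. Then $Z=B'B^{-1}$ satisfies $A'=ZA$, $Z(0)=I$, and $Z\Sigma Z^*=\Sigma'$ on the unit circle away from $1$. The function $\Sigma'^{-1/2}Z\Sigma^{1/2}$ and its inverse are thus unitary there, and they grow at most polynomially near $1$. By the Phragmén–Lindelöf principle, both are contractions in the disc. The function is therefore unitary in the disc, and hence constant. So $Z=I$.

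By compactness, there is a $k'$ such that agreement of these data within $1/k'$ at lags below $k'$ forces $*$-distance at most $\gamma$, whatever $\tilde B$ and $T$ are. Fix $\gamma_1\le1/2$ much smaller than $1/k'$. Since $G=0$ when $\tilde A^{-1}\tilde B=P$, compactness also gives a $k\ge k'$ such that agreement of pulse responses within $1/k$ at lags below $k$ forces $\|G\|_{\ell^1}\le\gamma_1$.

Step 1 lasts a fixed number of steps. Each pulse exceeds the noise and the earlier pulses by a factor tending to infinity. So the estimates of $P_0,\dots,P_{k-1}$ have error $o(1)$, and $\|G\|_{\ell^1}\le\gamma_1$. Also $\|y\|_{dk}=o(L)$.

During step 2, substituting $u=B^{-1}(Ay-\varepsilon)$ gives
$$y_t=(Gy+F\varepsilon)_t.\tag{E3}$$
Since $\|\varepsilon\|_{T_0}\le CL$, we obtain $\|y\|_t\le CL$ for each $t\le T_0$ in turn, and the safeguard is not triggered. It follows that $\|y-F\varepsilon\|_{T_0}\le(C\gamma_1+o(1))L$. By (E1) and the uniform decay of $F_l$, the sample autocovariances of $y$ at lags below $k'$ lie within $C\gamma_1+o(1)$ of $\sum_jF_{j+l}\Sigma F_j^\top$. The best fit therefore agrees with the true data within $1/k'$. ∎

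### 2. A comparison model

Take $\Delta$ from Theorem 2 and put $b^\star=(I+\Delta)B$. Split the coefficients $1,\dots,T$ of $(I+\Delta)(I-A)$ as $a^\star+r$, where $a^\star$ is the entrywise orthogonal projection onto $\mathcal A$. Theorem 3 gives
$$\|a^\star\|_K^2\le CL,\qquad\sum_l|r_l|^2\le CLT^{-3}.$$
Write $W^\star=(a^\star,b^\star)$. By (2),
$$a^\star y+b^\star u=e+g,\qquad g:=\Delta e-ry,\qquad\|g\|_t\le3\gamma\|e\|_t+1.\tag{E4}$$
The bound uses (7) and $\|r\|_{\ell^1}\le C\sqrt L/T$. The signal $g$ is predictable.

By (7), both $(1-z)^m\Delta(I-A)$ and $(1-z)^m\Delta B$ are bounded by $C\gamma|1-z|^2$ on $U'$. Also $\|r\|_*=o(1)$. Hence (A1) and Lemma E.1 give $\|W^\star-(I-\hat A,\hat B)\|_*\le C\gamma$.

Put $D_t=\mathcal L_t(W^\star)-\min\mathcal L_t$. Since $\Lambda\gamma^2=\delta L^3$,
$$D_{T_0+1}\le\mathcal L_{T_0+1}(W^\star)\le C\delta L^3.$$

### 3. The influence of a single step

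For a row $w=(a,b)$ of weights, put $f=ay+bu$ and define
$$V_t(w)=\|f\|_{t-1}^2+\|a\|_K^2+\Lambda\|w\|_*^2,\qquad\ell_t=\sup_{w\ne0}\frac{f_t^2}{V_t(w)}.$$
The leverage $\ell_t$ is predictable. If $W_t$ minimizes $\mathcal L_t$, then $D_t$ is the sum of $V_t$ over the rows of $W^\star-W_t$.

**Lemma E.2.** $\ell_t\le C\delta\,(1+Y_t^2/L^3)$.

*Proof.* We have
$$(1-z)^{2m}f=[(1-z)^ma]\,(1-z)^my+[(1-z)^mb]\,(1-z)^mu.$$
By (11) and (E2), this signal is at most $C\|w\|_*Y_t$ in modulus up to time $t$. Consider the high-pass filter
$$\chi=\Big(\frac{1-z}{1-(1-\delta)z}\Big)^{2m}=\Big(1-\frac{\delta z}{1-(1-\delta)z}\Big)^{2m}.$$
It has $\chi(0)=1$ and $\|1-\chi\|_{\ell^2}^2\le C\delta$. The filter $(1-(1-\delta)z)^{-2m}$ has $\ell^1$ norm $\delta^{-2m}$. Writing $f=(1-\chi)f+\chi f$, we get
$$|f_t|\le C\sqrt\delta\,\|f\|_{t-1}+C\delta^{-2m}Y_t\|w\|_*.$$
The Cauchy–Schwarz inequality gives $\ell_t\le C\delta+C\delta^{-4m}Y_t^2/\Lambda$. ∎

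### 4. Energy balance

In step 3 the fitted prediction of $y_t$ is zero. The rank-one update of least squares therefore reads
$$\min\mathcal L_{t+1}=\min\mathcal L_t+\frac{|y_t|^2}{1+\ell_t}.$$
By (E4), $\mathcal L_t(W^\star)$ increases by $|\varepsilon_t-g_t|^2$. Put $\kappa_s=\ell_s/(1+\ell_s)$ and $v_s=g_s+(1-\kappa_s)e_s$ for $s>T_0$, and set both to zero earlier. Summing over $T_0<s\le t$ gives
$$D_{t+1}+\sum(1-\kappa_s)|e_s|^2=D_{T_0+1}+\sum|g_s|^2+\sum\kappa_s|\varepsilon_s|^2-2\sum v_s\cdot\varepsilon_s.\tag{E5}$$

Let $c_*=d\,\mathrm{tr}\Sigma/(12\pi\vartheta)$. We show by induction that the safeguard is never triggered and that
$$D_t+\|e\|_{t-1}^2\le2c_*L^3.\tag{E6}$$
For small $\delta$ this holds at $t=T_0+1$. Assume it up to time $t\le T$.

*The next input is admissible.* We have $\|W_t-W^\star\|_*^2\le D_t/\Lambda\le C\delta$. So the fitted $b(0)$ is close to $B(0)$ and is invertible, and step 3 defines $u_t$. For this input, $e_t+g_t$ is the prediction made by $W^\star-W_t$. Thus $|e_t+g_t|^2\le\ell_tD_t$. Lemma E.2, (E4) and (E6) now give
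$$|e_t|^2\le C\delta\,(L^3+|e_t|^2).$$
For small $\delta$, it follows that $|e_t|^2\le L^3$. Hence $\|e\|_t^2\le CL^3$, and $\ell_s\le C\delta$ for all $s\le t$. By (E2), the safeguard is not triggered.

*The sum of the leverages.* Regard $V_s$ as a matrix. Then
$$\sum_{s\le t}\kappa_s\le\sum_{s\le t}\ln(1+\ell_s)=\ln\frac{\det V_{t+1}}{\det V_1}.$$
For positive semidefinite matrices, $\ln\det(I+X+X')\le\ln\det(I+X)+\ln\det(I+X')$. Since $V_1$ is block diagonal, we may bound the contribution of each entry of the row $(a,b)$ separately.

An entry of $b$ has $O(qL)$ weights. By (E2), its regressors have size at most $T^C$ in the norm dual to $\|\cdot\|_*$. It therefore contributes $O(qL^2)=o(L^3)$.

An entry of $a$ has design matrix $(y^i_{s-l})_{s\le t,\,1\le l\le T}$. This is a section of a convolution operator. By (E1), its norm is at most $L\sqrt T+\sqrt T\,\|e\|_t\le L^2\sqrt T$. As $V_1\ge\|\cdot\|_K^2$ on this block, it contributes at most the left side of (10). There are $d$ such entries, so
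$$\sum_{s\le t}\kappa_s\le\frac{d\,L^3}{12\pi\vartheta}+o(L^3).$$

*Closing the induction.* In (E5), the terms $D_{T_0+1}$, $\sum|g_s|^2$ and $\sum\kappa_s|e_s|^2$ are at most $C\delta L^3$. The last term is $o(L^3)$ by (A2). By (A3), $\sum\kappa_s|\varepsilon_s|^2\le(c_*+o(1))L^3$. Since $\|e\|_{T_0}^2\le CL^2$, we conclude that
$$D_{t+1}+\|e\|_t^2\le(c_*+C\delta)L^3.$$
For small $\delta$ this gives (E6) at time $t+1$. At $t=T$ it gives (13).

### 5. Expected regret

Suppose only that $\max_{t\le T}|\varepsilon_t|\le T$. The coefficients of $A$ and $B$ grow at most polynomially. So all signals are bounded by a fixed power of $T$ until the safeguard is triggered. If it is triggered, their effect on the next $dk$ outputs is also bounded by a fixed power of $T$. For large $p$, the new pulses then estimate $P_0,\dots,P_{k-1}$ with error $o(1)$. Equation (E3) holds from then on, with $\|G\|_{\ell^1}\le1/2$. In either case $R_T\le T^{C'}$, with $C'$ independent of $T$. Outside the event used in subsections 1–4, this contributes at most $T^{C'}\exp(-L^{5/4})=o(1)$ to $\mathbb ER_T$.

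For arbitrary noise, the input is polynomially bounded until the second set of pulses ends. Afterwards it obeys a linear recursion with polynomially growing coefficients and a boundedly invertible leading coefficient. Hence $R_T\le e^{C'T}(1+\max_t|\varepsilon_t|)^2$ always. The expectation of this quantity on $\{\max_t|\varepsilon_t|>T\}$ is at most $e^{C'T-cT^2}=o(1)$. Thus (13) also holds in expectation. ∎

## Appendix F: Membership of the examples in $\mathcal C$

Regard (14) as a function of $z=e^{i\omega}$, and put $x=2\sin(\omega/2)$. On $\{z\in U:|z|\ge1\}$, the modulus $|x|$ is comparable to $|1-z|$. As $\rho\downarrow1$, we also have $|\arg x|\le\theta+o(1)$ there. If $\alpha\theta<\pi$ and $\rho$ is close to $1$, the terms of (14) lie in a sector of opening less than $\pi$. So $|S(z)|$ is comparable to $s(|1-z|)$, where $s(r)=c_0+\sum_ic_ir^{-\alpha_i}$.

Let $\Phi$ be the outer function with $|\Phi|^2=S$ on the unit circle, and put $\sigma=\Phi(0)>0$. For $|z|<1$, $\ln|\Phi(z)|^2$ is the Poisson mean of $\ln S$. For $\zeta$ on the circle,
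$$\big|\ln S(\zeta)-\ln s(|1-z|)\big|\le C+\alpha\,\big|\ln|1-\zeta|-\ln|1-z|\big|.$$
The Poisson mean of the right side is bounded. This is because the real and imaginary parts of $\ln(1-\zeta)$ have equal Poisson variance, and the imaginary part is bounded. Thus $|\Phi(z)|^2$ is comparable to $s(|1-z|)$ in the disc. The formula $\Phi(z)=S(z)/\Phi(1/z)$ continues $\Phi$ to $U$ with the same comparison.

Consequently $A=\sigma/\Phi$ is bounded and zero-free in $U$, and it satisfies a bound of the form (3). The two plants have moduli comparable to $|1-z|^{-\nu}$ and $(1+\tau|1-z|^\nu)^{-1}$, so they satisfy such a bound too. Therefore $(A,AP,\sigma^2)\in\mathcal C$ for suitable $M$ and $\mu$. ∎
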